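\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\mV{\mathcal V}
\def\mH{\mathcal H}
\def\mM{\mathcal M}
\def\eps{\varepsilon}

\begin{document}
\title{What a bound on the VC-dimension leaves unsaid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Ratsaby's combinatorial theory of information, a property of classes of binary functions is measured by the number and the sizes of the classes that have it. Suppose that a class on $n$ points is known to have VC-dimension at most $d$. How many bits are still needed to name it, what do they describe, and how does their number depend on the size of the class? We answer these questions for every fixed $d\ge2$. The number of such classes is
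\[
\Bigl((1+o(1))\frac{n}{e\,d\ln n}\Bigr)^{\binom nd}.
\]
In almost all of them, nearly every member is one of about $n/(d\ln n)$ prototypes altered at exactly $d$ points, and nearly every $d$-set occurs as an alteration. The exponent of the number of classes of a given size is a piecewise linear function determined by hypergraph Tur\'an numbers.
\end{abstract}

\section{Introduction}

In Kolmogorov's combinatorial approach \cite{Kol}, an object known only to lie in a finite set $G$ has entropy $\log|G|$ (we write $\log$ for base $2$ and $\ln$ for base $e$). Ratsaby \cite{Rat} extended this to the situation, common in learning, where $G$ is itself unknown and only one of its properties is given. Let $F=\{0,1\}^{[n]}$. A \emph{class} is a non-empty subset of $F$ and a \emph{property} is a collection $\mM$ of classes. The input $x_\mM$ announces that the target lies in a class belonging to $\mM$. Its description complexity, conditional density and information value are
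\[
\ell(x_\mM)=2^n-\log|\mM|,\qquad
\omega_{x_\mM}(k)=\frac{|\{G\in\mM:|G|=k\}|}{|\mM|},
\]
\[
I(x_\mM:F)=n-\sum_k\omega_{x_\mM}(k)\log k .
\]

The central example is a bound on the VC-dimension. A class \emph{shatters} $J\subseteq[n]$ if its restrictions to $J$ are all of $\{0,1\}^J$, and its VC-dimension is the largest size of a shattered set. Fix $d\ge2$ and let $\mV$ be the property of having VC-dimension at most $d$ (this is $\mV_{d+1}$ in \cite{Rat}). Put
\[
N=\binom nd,\qquad \Phi=\sum_{i\le d}\binom ni,\qquad h=\frac{n}{d\ln n}.
\]
By the Sauer--Shelah lemma a class in $\mV$ has at most $\Phi=(1+o(1))N$ members. It is called \emph{maximum} if it has exactly $\Phi$.

The following construction of Balogh, M\'esz\'aros and Wagner \cite{BMW} shows that $x_\mV$ leaves much unsaid. Identify functions with sets and reserve some $H\subseteq[n]$. For each $d$-set $T$ disjoint from $H$ choose a point $z(T)\in H$, and take the class of all sets $T\cup\{z(T)\}$. None of these sets is shattered, because no other member contains $T$. So the class is in $\mV$, and there are $|H|^{\binom{n-|H|}d}$ choices. For $|H|=\lceil h\rceil$ the exponent is $N(1-(1+o(1))/\ln n)$, whence
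\begin{equation}\label{lower}
|\mV|\ge(h/e)^N e^{-o(N)}.
\end{equation}
These classes are very special. A general class in $\mV$ may be spread over the whole cube, with no two members adjacent. We ask how far the bits needed to name a general class differ, in number and in meaning, from the choices made in this example.

\section{Overview}

Alon, Moran and Yehudayoff \cite{AMY} proved that $\ln|\mV|$ has order $N\ln n$, with a gap between the constants. Fox, Pach and Suk \cite{FPS} bounded the number of classes in $\mV$ of size $k$ by $\exp(O(nk^{1-1/d}\ln k))$. For maximum classes, whose enumeration was proposed by Frankl \cite{Fra}, the upper bound of \cite{AMY} and the construction above give $n^{(1+o(1))N}$ \cite{BMW}. That upper bound uses the connectedness of maximum classes in the cube, so it does not apply to $\mV$. Ycart and Ratsaby \cite{YR} studied the VC-dimension of a random class of prescribed size. Here the conditioning is in the opposite direction.

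The paper has three results, stated in Section \ref{results}. Theorem \ref{count} shows that (\ref{lower}) is sharp, which determines $\ell(x_\mV)$ to within $o(1)$ bits per function. Theorem \ref{structure} describes almost all classes in $\mV$. Theorem \ref{density} computes the exponent of the conditional density. In Section \ref{comparison} we compare $x_\mV$ with the information width.

The proofs rest on a way of describing a class one function at a time, in which a point of $[n]$ has to be named only when a new set becomes shattered. As in \cite{AMY,FPS}, Haussler's packing lemma supplies a nearby earlier function. We use it only to control error terms.

\section{Classes of bounded VC-dimension}\label{results}

Throughout, $d\ge2$ is fixed and $n\to\infty$. We write $f\oplus T$ for the function obtained from $f$ by changing its values on $T$.

\begin{theorem}\label{count}
We have $|\mV|=\bigl((1+o(1))h/e\bigr)^N$. Equivalently,
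\[
\ell(x_\mV)=2^n-\binom nd\Bigl(\log n-\log\ln n-\log(ed)+o(1)\Bigr).
\]
\end{theorem}

\begin{theorem}\label{structure}
For every $\eps>0$ there is $c>0$ such that, for large $n$, all but a fraction $e^{-cN}$ of the classes $G\in\mV$ have the following form. There is a set $W^*\subseteq F$ of at most $(1+\eps)h$ prototypes such that at least $(1-\eps)N$ members of $G$ can be written as $w\oplus T$ with $w\in W^*$ and $|T|=d$, using a different $T$ for each member.
\end{theorem}

\begin{remark}
The classes behind (\ref{lower}) become maximum on adding all sets of size at most $d$ other than the $d$-sets disjoint from $H$ \cite{BMW}. Hence both theorems also hold for any subcollection of $\mV$ that contains the maximum classes.
\end{remark}

The next result concerns classes of atypical size.

\begin{definition}
For $j\ge1$, the Tur\'an number $t_j$ is the least size of a family of $d$-subsets of a $(d+j)$-set such that every $(d+1)$-subset contains a member of the family. Let $\varphi$ be the least concave function on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1/t_j)\ge j/t_j$ for all $j$.
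\end{definition}

We have $t_1=1$, and double counting gives
\begin{equation}\label{turan}
t_j\ge\frac1{d+1}\binom{d+j}d\ge j .
\end{equation}
Thus $\varphi$ is non-decreasing, $\varphi(1)=1$, and $\varphi$ is piecewise linear away from $0$.

\begin{theorem}\label{density}
Fix $0<\rho<1$ and let $k=\lfloor\rho N\rfloor$. The number of classes in $\mV$ of size $k$ is $n^{(\varphi(\rho)+o(1))N}$. Consequently
\[
\omega_{x_\mV}(k)=n^{-(1-\varphi(\rho)+o(1))N}.
\]
\end{theorem}

\begin{remark}
For $d=2$, Mantel's theorem gives $t_j=\lfloor(j+1)^2/4\rfloor$, so that
\[
\varphi(\rho)=\min_{q=1,2,\dots}\Bigl((q-1)\rho+\frac1q\Bigr).
\]
This equals $1$ on all of $[1/2,1]$. Sizes between half the Sauer--Shelah bound and the full bound therefore tie to first order, and Theorem \ref{structure} breaks the tie. For $d\ge3$, (\ref{turan}) gives $\varphi(\rho)<1$ whenever $\rho<1$.
\end{remark}

\begin{remark}
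Let $\pi_d$ be the Tur\'an density of the complete $d$-uniform hypergraph on $d+1$ vertices. Then $t_j\sim(1-\pi_d)j^d/d!$, and so
\[
\varphi(\rho)\sim\Bigl(\frac{d!}{1-\pi_d}\Bigr)^{1/d}\rho^{1-1/d}\qquad(\rho\to0).
\]
An explicit formula for the exponent of $\omega_{x_\mV}$ when $d=3$ would thus settle Tur\'an's tetrahedron problem.
\end{remark}

\section{Comparison}\label{comparison}

Theorem \ref{structure} and the Sauer--Shelah lemma give $I(x_\mV:F)=n-\log N+o(1)$. The information width $I^*(l)$ is the largest information value of an input of description complexity $l$. By \cite[Theorem 1]{Rat}, at $l=\ell(x_\mV)$ it is attained by the property consisting of the $|\mV|$ smallest classes. By Theorem \ref{count} almost all of these have size $(1+o(1))(N\log n)/n$. Hence
\[
I^*(\ell(x_\mV))-I(x_\mV:F)=\log n-\log\log n+o(1).
\]
This shortfall does not depend on $d$. The efficiency $I/I^*$ of $x_\mV$ is $1-(1+o(1))(\log n)/n$.

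For growing $d$, Theorem 4 of \cite{Rat} reports an information value close to $1$. This cannot hold in the whole stated range, since for $d=\sqrt n$ the Sauer--Shelah lemma already gives $n-o(n)$. Lemma 3 there treats $k$ independent random functions as distinct, which fails for $k\gg2^{n/2}$. We do not use those estimates.

\section{Conclusions}

Once the VC-dimension is bounded, naming a class amounts to choosing one of about $n/(d\ln n)$ prototypes for each $d$-set of points. For classes of a prescribed smaller size, the count is governed by a Tur\'an problem. Our results are for fixed $d$, and they do not determine how the prototypes are arranged among themselves. That seems to require a finer error term than $e^{o(N)}$. The rest of the paper contains the proofs.

\section{Technical results}

Implied constants may depend on $d$, and $n$ is large, so that $\Phi\le n^d$. Distances are Hamming distances. Put $K=\lceil\ln^5n\rceil$ and $\lambda=\ln\ln n$. We use the following known facts.
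\begin{itemize}
\item[(F1)] A class shatters at least as many sets as it has members \cite{Paj}. So a class of VC-dimension at most $r$ has at most $\sum_{i\le r}\binom mi$ restrictions to $m$ points \cite{Sau,She}.
\item[(F2)] A class $G\in\mV$ has at most $d|G|$ pairs of members at distance $1$ \cite{HLW}.
\item[(F3)] A class in $\mV$ with all distances at least $r$ has $O((n/r)^d)$ members \cite{Hau}. Consequently, if a class in $\mV$ is listed in any order, the distances from any $m$ members to their nearest predecessors sum to at most $\sum_{r\ge1}\min\{m,O((n/r)^d)\}=O(nm^{1-1/d})$. For $m\le n^d$, there are $\exp(O(nm^{1-1/d}\ln n))$ classes in $\mV$ of size at most $m$ \cite[Theorem 3.2]{FPS}.
\item[(F4)] If a family of $(d-1)$-sets has $\alpha n^{d-1}/(d-1)!$ members, then at most $\alpha^{d/(d-1)}n^d/d!$ sets of size $d$ have all their $(d-1)$-subsets in it. This is the Loomis--Whitney inequality \cite{LW} applied to ordered tuples.
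\item[(F5)] A hypergraph of fixed uniformity (repeated edges allowed) with all degrees $(1+o(1))D$ and all codegrees $o(D)$, where $D\to\infty$, has a matching that covers all but a fraction $o(1)$ of its vertices \cite{PS}.
\end{itemize}

\subsection{Describing a class}

We first cut a class into pieces, each of which looks like a family of small sets.

\begin{definition}
A \emph{frame} consists of a set $P\subseteq[n]$ with $|P|\le n/\ln^3n$, a class $C\in\mV$ whose members have distinct restrictions to $P$, and a map $c\mapsto c^\circ$ from $C$ to itself. The \emph{cell} of $c\in C$ consists of the functions $f$ that agree with $c$ on $P$ and for which
\[
\hat f=\{z\notin P:f(z)\ne c^\circ(z)\}
\]
has at most $K$ elements. A class $G$ \emph{fits} the frame if $G\in\mV$, $C\subseteq G$, and every member of $G$ lies in a cell.
\end{definition}

A function is determined by its cell and the set $\hat f$. For $Y\subseteq\hat f$ we write $f-Y$ for $f\oplus Y$, which lies in the same cell, and we abbreviate $f-\{z\}$ to $f-z$.

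\begin{lemma}\label{frames}
There are $e^{o(N)}$ frames. Every $G\in\mV$ fits a frame in which each point belongs to $\hat g$ for at most $n^{d-1/2}$ members $g\in G$.
\end{lemma}
\begin{proof}
By (F1), $|C|=O(n^d/\ln^{3d}n)$. By (F3) there are $e^{o(N)}$ choices of $C$. There are at most $2^n|C|^{|C|}=e^{o(N)}$ choices of $P$ and the map.

Given $G$, put each point into $P_0$ independently with probability $p=1/(4\ln^3n)$. Since $|G|^2e^{-pK}\to0$, there is an outcome with $|P_0|\le n/(2\ln^3n)$ in which any two members that agree on $P_0$ are within distance $K$. Choose one representative in $G$ for each restriction to $P_0$, and let $g^\circ$ be the representative of $g$. At most $K\sqrt n$ points $z$ satisfy $g(z)\ne g^\circ(z)$ for more than $n^{d-1/2}$ members $g$. Add these points to $P_0$ to obtain $P$. Finally, extend the representatives to a set $C\subseteq G$ with one member for each restriction of $G$ to $P$.
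\end{proof}

Fix a frame. For $G$ that fits it, let $\Psi(G)$ count the pairs consisting of a cell and a set $T\subseteq[n]\setminus P$ shattered by the members of $G$ in that cell.

\begin{lemma}\label{psi}
We have $|G|\le\Psi(G)\le\Phi$. A $d$-set is shattered in at most one cell, and only $O(N/\ln^3n)$ of the pairs have $|T|<d$.
\end{lemma}
\begin{proof}
The first inequality is (F1) in each cell. Fix $T$ and consider the members of $C$ in whose cells $T$ is shattered. If they shatter $J\subseteq P$, then $G$ shatters $J\cup T$. By (F1) there are at most $\sum_{i\le d-|T|}\binom{|P|}i$ of them. This equals $1$ when $|T|=d$, and summing over $T$ gives the other assertions.
\end{proof}

A \emph{list} $B$ is an ordering of a class that fits the frame, beginning with $C$ in a fixed order. The following notions refer to a list and to one cell. A set $Y$ is \emph{covered} if $Y\subseteq\hat g$ for some $g\in B$ in the cell. In that case $\gamma(Y)$ denotes $\hat g$ for the first such $g$. The empty set is always covered. For $Z\subseteq[n]\setminus P$ put
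\[
\Gamma(Z)=Z\cup\bigcup\{\gamma(Y):Y\subseteq Z\text{ covered},\ |Y|\le d\}.
\]
Call $Z$ \emph{free} if $z\notin\Gamma(Z\setminus\{z\})$ for every $z\in Z$. Equivalently,
\begin{equation}\label{free}
\gamma(Y)\cap Z=Y\quad\text{for all covered }Y\subseteq Z\text{ with }|Y|\le d .
\end{equation}
Subsets of free sets are free. A set that is not free stays so when the list is extended.

\begin{definition}
A function $f\notin B$ is \emph{admissible} if $B\cup\{f\}$ fits the frame. Work in the cell of $f$. A \emph{fresh set} of $f$ is a free subset of $\hat f$ which is not covered but whose proper subsets are all covered. Let $s(f)$ be the number of fresh sets, and $s'(f)$ the number of those of size less than $d$. Let $\tau(f)$ be the least $\tau$ such that every free subset of $\hat f$ can be made covered by deleting at most $\tau$ points. Call $f$ \emph{tight} if $\tau(f)=s(f)\ge1$ and $s'(f)=0$. Let $\Delta(f)$ be the distance from $f$ to $B$.
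\end{definition}

\begin{lemma}\label{fresh}
Let $f$ be admissible.
\begin{itemize}
\item[(a)] A free subset of $\hat f$ whose proper subsets are covered has size at most $d$ and is shattered by $B\cup\{f\}$ in the cell of $f$. In particular $\Psi(B\cup\{f\})\ge\Psi(B)+s$.
\item[(b)] We have $\tau\le s$, and free subsets of $\hat f$ have size at most $d+\tau$.
\item[(c)] If $\tau>s'$, then $s\ge t_{\tau-s'}$.
\item[(d)] If $f$ is tight, then either $s=1$, or $d=s=2$ and the two fresh sets are disjoint. If $f$ is not tight, then $s=O(s-\tau+s')$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If such a set has size at most $d+1$, then (\ref{free}) realizes its proper subsets as traces and $f$ realizes the whole set. So it is shattered and its size is not $d+1$. A larger such set would contain one of size $d+1$. Fresh sets are not shattered by $B$ in the cell, since they are not covered.

(b) A free subset of $\hat f$ is covered exactly when it contains no fresh set, so $\tau\le s$. A covered free subset has size at most $d$ by (a).

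(c) Take a free subset that needs $\tau$ deletions, and delete a point from each of its fresh sets of size less than $d$. The resulting set $Z$ needs at least $j=\tau-s'$ deletions, and all its subsets of size less than $d$ are covered. If some $d$-subset of $Z$ is covered, then $|Z|\ge d+j$. By (a) every $(d+1)$-subset of $Z$ contains a fresh $d$-set, so $s\ge t_j$. Otherwise $|Z|\ge d+j-1$ and all $d$-subsets of $Z$ are fresh. Then $s\ge\binom{d+j-1}d\ge t_j$, because the $d$-sets avoiding one point qualify in the definition of $t_j$.

(d) A free subset that needs $s$ deletions contains all the fresh sets, and these must be pairwise disjoint. For tight $f$, (b) gives $ds\le d+s$, which is the first assertion. If $f$ is not tight and $s\ge1$, then $s-\tau+s'\ge1$. Also $s-\tau+s'\ge s-O(s^{1/d})$ by (c) and (\ref{turan}). These two bounds give the second assertion.
\end{proof}

The next lemma recovers $f$ from one free subset at small cost. Its halving step is the sampling argument of Clarkson \cite{Cla}; see also \cite{GW}. We write $Q(\tau,\Delta)$ for a quantity of the form $\exp(O(\lambda(\lambda+\tau+\Delta)))$.

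\begin{lemma}\label{seed}
Given $B$, one can assign to each admissible $f$ a free subset of $\hat f$, its \emph{seed}, so that at most $Q(\tau,\Delta)$ functions share the same cell, seed and values $\tau,\Delta$. At most $n^{d+\tau}Q(\tau,\Delta)$ admissible functions have given values $\tau,\Delta$.
\end{lemma}
\begin{proof}
Let $r=d+\tau$. Let $Z\subseteq\hat f$ and let $Z'$ be a uniformly random subset of $Z$. For each $z\in Z$,
\[
\Pr\bigl(z\notin\Gamma(Z')\bigr)=\Pr\bigl(z\in Z',\ z\notin\Gamma(Z'\setminus\{z\})\bigr).
\]
The points for which the event on the right occurs form a free set, so there are at most $r$ of them. Hence for some outcome the set $Z''=Z'\cup(Z\setminus\Gamma(Z'))$ has size at most $|Z|/2+r$. It satisfies $Z\subseteq\Gamma(Z'')$.

Start from $\hat f$ and repeat this $\lceil\log K\rceil$ times, reaching a set of size at most $2r+1$. Then, as long as the current set $Z$ is not free, delete a point $z\in Z$ that lies in $\Gamma(Z\setminus\{z\})$. Let the final set $V_0$ be the seed, and put $V_{i+1}=\hat f\cap\Gamma(V_i)$. Since $\Gamma$ is monotone, $V_q=\hat f$ for $q=\lceil\log K\rceil+2r+1$.

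Take $g\in B$ at distance $\Delta$ from $f$. Each $\Gamma(V_i)$ has $K^{O(1)}$ points, so by (F1) the list $B$ has $K^{O(1)}$ restrictions to it. For each $i<q$ record the restriction of $g$. For each point where $f$ and $g$ differ and which lies in one of these sets, record the first such $i$ and the position of the point in $\Gamma(V_i)$. These data determine $V_1,\dots,V_q$ in turn. They can be chosen in $K^{O(q+\Delta)}=Q(\tau,\Delta)$ ways.

A seed consists of a covered set of size at most $d$ and at most $\tau$ other points. So the cell and seed can be chosen in at most $|B|(K+1)^d(n+1)^\tau$ ways, which proves the last assertion.
\end{proof}

From now on, the parameters of a member of a list refer to the list of its predecessors.

\begin{lemma}\label{extend}
Let $X$ be a list and $0\le m\le\Phi$. The number of classes $G\supseteq X$ that fit the frame and satisfy $\Psi(G)\le|X|+m$ is at most
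\[
n^m\exp\bigl(O(\lambda^2nm^{1-1/d})\bigr).
\]
The factor $n^m$ may be replaced by $n^{m'}$ if we count only those $G$ for which $\sum_{g\in G\setminus X}\tau(g)\le m'$ in whichever order $G\setminus X$ is appended.
\end{lemma}
\begin{proof}
By Lemmas \ref{psi} and \ref{fresh}, $M=|G\setminus X|\le m$, and $\sum\tau\le\sum s\le m$ in every order. Put $u=nm^{1-1/d}\ge m$. By (F3), $\sum\Delta=O(u)$, so there are $e^{O(u)}$ sequences of values $(\tau,\Delta)$. By Lemma \ref{seed} each sequence comes from at most $n^{dM+\sum\tau}e^{O(\lambda^2u)}$ lists. Every class is obtained $M!$ times, and $n^{dM}/M!\le(en^d/M)^M=e^{O(u)}$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorems \ref{count} and \ref{structure}}

We begin with an auxiliary lemma. For $S\subseteq F$ and $w\in F$, let $\mH_w(S)$ be the family of $(d-1)$-sets $Y$ such that $w=u-Y$ for some $u\in S$ that lies in a cell and has $Y\subseteq\hat u$. Clearly
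\begin{equation}\label{links}
\sum_w|\mH_w(S)|\le K^{d-1}|S|.
\end{equation}
A \emph{candidate} for $S$ is a pair $(w,T)$ such that $|T|=d$ and all $(d-1)$-subsets of $T$ belong to $\mH_w(S)$.

\begin{lemma}\label{skeleton}
Fix $0<\eps<1$. Let $S\in\mV$ consist of $o(N)$ functions lying in cells. Write
\[
|S|=v\,\frac{n^{d-1}}{(d-1)!},\qquad|\mH_w(S)|=\alpha_w\frac{n^{d-1}}{(d-1)!},\qquad W^*=\{w:\alpha_w\ge1-\eps\}.
\]
Give a candidate $(w,T)$ weight $1$ if $w\in W^*$ and weight $\Lambda=(1-\eps)^{-1/(d-1)}$ otherwise. Then $|W^*|\le(1+o(1))v/(1-\eps)$, and the total weight is at most $(1+o(1))vN$.
\end{lemma}
\begin{proof}
Fix $0<\zeta<1-\eps$ and let $U=\{w:\alpha_w\ge\zeta\}$. Only $O(n^{d-2})$ functions are at distance $d-1$ from each of two given distinct functions. So for every $U'\subseteq U$,
\[
v\ge\sum_{w\in U'}\alpha_w-O(|U'|^2/n).
\]
Since $v=o(n)$, this would fail for $|U'|=\lfloor2v/\zeta\rfloor+1$. Hence $|U|\le2v/\zeta$ and $\sum_{w\in U}\alpha_w\le(1+o(1))v$. This bounds $|W^*|$. By (F4), the candidates with a given $w$ have total weight at most $\alpha_wn^d/d!$. So those with $w\in U$ weigh at most $(1+o(1))vN$.

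For the other candidates, let $S'$ consist of the functions that equal $u-z$, with $z\in\hat u$, for at least $\sqrt n$ members $u\in S$. Then $|S'|\le K|S|/\sqrt n$. On any $d+1$ points a member of $S'$ agrees with one of its neighbours in $S$, so $S\cup S'\in\mV$. Call $z\in\hat u$ \emph{heavy} for $u$ if $u-z\in S'$, and let $S''$ be the set of $u\in S$ with more than $d$ heavy points. By (F2), $(d+1)|S''|\le d(|S''|+|S'|)$, so $|S''|\le d|S'|$.

Consider pairs $(u,Y)$ with $u\in S$, $Y\subseteq\hat u$ and $|Y|=d-1$. Call such a pair \emph{good} if $u\notin S''$ and all points of $Y$ are heavy for $u$. There are at most $d|S|$ good pairs. A candidate $(w,T)$ uses the $d$ pairs $(w\oplus Y,Y)$ with $Y\subset T$. At most $|S''|K^{d-1}n$ candidates use a pair with $u\in S''$. If $z\in Y$ is not heavy for $u$, then fewer than $\sqrt n$ candidates use $(u,Y)$, because $w\oplus(T\setminus\{z\})$ must be a member of $S$ obtained by adding a point to $u-z$. Thus $O(K^d|S|\sqrt n)=o(vN)$ candidates use a pair that is not good.

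Apply (F4), for each $w\notin U$, to the good pairs with $u-Y=w$. It shows that at most $\zeta^{1/(d-1)}dv\,n^d/d!$ candidates remain. Since $\zeta$ is arbitrarily small, the lemma follows.
\end{proof}

The proof of the theorems counts classes twice. A rough count shows that almost all classes have a certain form, and classes of that form are then counted precisely. Put
\[
L=e^{\sqrt{\ln n}},\qquad\delta=\frac{\lambda^3}{\ln n},\qquad\delta_1=\frac{\lambda^3}{\sqrt{\ln n}} .
\]

\paragraph{Step 1: functions with short descriptions.}
Let $\overline B$ be the set of functions that agree, on every $d+1$ points, with some member of $B$. Then $\overline B\in\mV$. Put
\[
W(B)=\{w:|\mH_w(\overline B)|\ge n^{d-1}L^{-2d}\}.
\]
This set grows with $B$, and $|W(B)|\le nL^{3d}$ by (\ref{links}).

For each $G\in\mV$ fix a frame as in Lemma \ref{frames}. The \emph{header} of $G$ consists of this frame, the set $W=W(G)$ and, when $d=2$, the set of \emph{large} cells, namely those containing at least $n^2/L^2$ members of $G$. There are at most $L^2$ large cells. Members of $W$ lie in cells, so each can be chosen in $n^{O(K)}$ ways. Hence there are $e^{o(N)}$ headers.

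Fix a header and a list $B$. Call a tight function a \emph{single} if $s=1$ and a \emph{double} if $s=2$. A single $f$ with fresh set $T_f$ has \emph{base} $f-T_f$. It is \emph{supported} if $f-z\in\overline B$ for all $z\in T_f$. Doubles occur only when $d=2$. A double has four \emph{cross pairs}, each with one point from either fresh set. They contain no fresh set and are free, since the proof of Lemma \ref{fresh}(d) places both fresh sets in one free set. So they are covered.

When $d=2$, for a cell and a point $z$ let $R_z$ be the set of pairs $Y\not\ni z$ such that $Y\cup\{z\}$ is not free. In each cell,
\begin{equation}\label{nonfree}
\sum_z|R_z|=O(Kn^2),
\end{equation}
because $|\Gamma(Y)|=O(K)$ for every pair $Y$.

A tight $f$ is \emph{cheap} in any of the following cases, of which the last two apply only to $d=2$.
\begin{itemize}
\item[(C1)] $f$ is a single at distance $d-1$ from a member of $W$.
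\item[(C2)] The seed of $f$ does not contain all its fresh sets.
\item[(C3)] $f$ is a single in a large cell and its seed is $T_f$.
\item[(C4)] $f$ is a double in a large cell, and some $z\in\hat f$ outside the seed has $|R_z|<n^{1.8}$.
\end{itemize}
For given $s,\tau,\Delta$, at most $n^{d+s-1/10}Q$ functions are cheap, where $Q=Q(\tau,\Delta)$. Indeed, (C1) allows $n^{d+o(1)}$ functions. In (C2) the seed becomes covered after at most $s-1$ deletions, which allows $n^{d+s-1}Q$ functions. Case (C3) allows $L^2n^2Q$. If a double does not satisfy (C2), its seed is the union of its fresh sets by Lemma \ref{fresh}(b), and hence the union of two cross pairs. If $z\in\hat f$ is outside the seed, a cross pair together with $z$ contains no fresh set, so by Lemma \ref{fresh}(a) this triple is not free. The cross pairs therefore lie in $R_z$. By (\ref{nonfree}), case (C4) allows $L^2n^{1.8}O(Kn^2)Q$ further functions.

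A tight function that is not cheap is \emph{rare} in either of the following cases.
\begin{itemize}
\item[(R1)] It is a supported single whose base is not in $W(B)$.
\item[(R2)] It is a double whose cell has fewer than $n^2/L^2$ members of $B$.
\end{itemize}
For given $s,\tau,\Delta$, at most $n^{d+s}L^{-1}Q$ functions are rare. For (R1), fact (F4) and (\ref{links}) give the bound $O(K^{d-1}n^d\cdot nL^{-2})$. For (R2), a cell with $m$ members has at most $K^2m$ covered pairs and so at most $K^4m^2$ possible seeds. These numbers sum to at most $K^4n^4/L^2$.

\paragraph{Step 2: the rough count.}
Consider only lists of $G$ in which the members of $G\setminus C$ with $|\hat g|=4$ come last. There are at least $M!/2^M$ of them, where $M=|G\setminus C|$. Define the \emph{saving} of such a list as
\[
\Bigl(\Phi-\sum_g\tau(g)\Bigr)\ln n+\frac{\ln n}{10}\,\#\{g\text{ cheap}\}+(\ln L)\,\#\{g\text{ rare}\},
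\]
where $g$ ranges over $G\setminus C$. We have $\sum\tau\le\sum s\le\Phi$ and $\sum\Delta=O(N)$. So there are $e^{O(N)}$ ways to choose the header, the sequence of values $(s,\tau,\Delta)$, and the positions of the cheap and the rare members. By Lemma \ref{seed} and Step 1, for each $M$ at most $n^{dM+\Phi}\exp(O(\lambda^2N)-\lambda^3N)$ lists have saving at least $\lambda^3N$.

Call $G$ \emph{regular} if one of its lists has smaller saving. Since $\sum_M(2n^d)^M/M!=e^{O(N)}$, the number of irregular classes is at most
\[
n^\Phi e^{-\lambda^3N/2}\le e^{-N}|\mV|,
\]
where the last step uses (\ref{lower}). For each regular class fix a list with saving below $\lambda^3N$. It has $O(\delta N)$ cheap and $O(\delta_1N)$ rare members, and $\Phi-\sum s$ and $\sum(s-\tau)$ are both at most $\delta N$. By Lemma \ref{psi}, $\sum s'=O(\delta N)$. Lemma \ref{fresh}(d) now gives
\begin{equation}\label{tight}
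\sum_{g\text{ tight}}s(g)\ge N-O(\delta N).
\end{equation}
By Lemma \ref{psi}, the fresh sets of the tight members are distinct $d$-subsets of $[n]$.

\paragraph{Step 3: only $O(\delta_1N)$ singles are unsupported.}
Let $\theta=(\ln n)^{-1/(2d-2)}$. Form $P'$ by adding each point to $P$ independently with probability $\theta$. Call a member \emph{new} if no predecessor agrees with it on $P'$. By (F1) the number of new members is at most the number of subsets of $P'$ of size at most $d$. Its expectation is therefore at most $\theta^dN+O(N/\ln^3n)$.

A member is new whenever one of its fresh sets lies in $P'$. This has probability $\theta^d$ for a single, and $2\theta^2-\theta^4=\theta^2(2-1/\ln n)$ for a double.

Let $g$ be an unsupported single. There are $z\in T_g$ and a $(d+1)$-set $J$ on which no predecessor agrees with $g-z$. If $z\notin J$, then $g$ is new whenever $J\subseteq P'$. If $z\in J$, then $g$ is new whenever $(J\cup T_g)\setminus\{z\}\subseteq P'$: a predecessor agreeing with $g$ on $P'$ cannot cover $T_g$, so it differs from $g$ at $z$ and agrees with $g-z$ on $J$. In both cases the condition involves at most $2d-1$ points, none of them $z$. Requiring also $z\notin P'$, we see that $g$ is new with probability at least
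\[
\theta^d+(1-\theta)\theta^{2d-1}\ge\theta^d\Bigl(1+\frac1{2\sqrt{\ln n}}\Bigr).
\]
Sum these probabilities over the tight members, divide by $\theta^d\ge1/\ln n$, and compare with (\ref{tight}). The number of unsupported singles is $O(\delta N\sqrt{\ln n})=O(\delta_1N)$.

\paragraph{Step 4: the form of a regular class.}
Among the members that are neither cheap nor rare, let $A$ be the set of supported singles and $D$ the set of doubles with $|\hat g|=4$. Put $a=|A|$ and $b=|D|$. Bases of members of $A$ lie in $W$. Each $g\in D$ lies in a large cell and has seed $\hat g$.

Any other double that is neither cheap nor rare lies in a large cell, and its set $\hat g$ contains a point $z$ with $|R_z|\ge n^{1.8}$. This inequality persists to the end of the list. By (\ref{nonfree}) there are $O(L^2Kn^{0.2})$ such points, so by Lemma \ref{frames} there are at most $n^{1.7+o(1)}$ such doubles. Therefore
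\begin{equation}\label{ab}
N-O(\delta_1N)\le a+2b\le N .
\end{equation}

Let $S=\{g-z:g\in A,\ z\in T_g\}$. Then $S\subseteq\overline G$, and every member of $S$ is at distance $d-1$ from a member of $W$. By (C1), $S\cap A=\emptyset$. Both $G\cup S$ and $G'=(G\setminus D)\cup S$ fit the frame. We claim that
\begin{equation}\label{budget}
\Psi(G')\le\Phi-2b,
\end{equation}
and that, given the header and $b$,
\begin{equation}\label{doubles}
\text{the number of possible sets $D$ is at most }h^{2b}\lambda^{-b}e^{o(N)} .
\end{equation}
For $d\ge3$ we have $b=0$ and both claims are immediate. Let $d=2$. We use the following observation.
\begin{itemize}
\item[$(*)$] Let $T$ be a fresh set of a tight member $f$, and let $T\cup\{z\}$ be a triple in its seed. Then every $g\in G$ in the same cell with $T\subseteq\hat g$ has $z\in\hat g$.
\end{itemize}
Indeed, the triple contains no other fresh set, so its proper subsets other than $T$ are covered. By (\ref{free}) they are traces of members of $G$, and $f$ supplies the whole triple. Hence $T$ is not a trace.

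Suppose that a fresh set of $f\in D$ is contained in $\hat g$ for another $g\in G$ in the same cell. By $(*)$, $\hat g\supsetneq\hat f$. Then $|\hat g|>4$, so $g$ precedes $f$, contradicting freshness. Members of $S$ come from members of $A$ by deleting a point, so they do not cover this fresh set either. Thus $2b$ of the pairs counted by $\Psi(G\cup S)\le\Phi$ are not counted by $\Psi(G')$. This proves (\ref{budget}).

Let $R$ be the graph of all cross pairs of members of $D$. A cross pair $Y$ of $g\in D$ is shattered in the cell of $g$ and, by Lemma \ref{psi}, in no other. Label $Y$ with that cell. Suppose that $Y$ is a fresh set of a tight member $f$ that is not cheap. Then $f$ lies in the same large cell and $\gamma(Y)=\hat f$, so $\hat f\cap\hat g=Y$ by (\ref{free}). As (C2) and (C3) fail for $f$, its seed contains $Y$ and a third point. This contradicts $(*)$. By (\ref{tight}) we conclude that $|R|=O(\delta N)$. There are at most $L^2$ labels and $\delta\ln L\to0$, so the labelled graph $R$ can be chosen in $e^{o(N)}$ ways.

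Each member of $D$ is determined by the $4$-cycle that its cross pairs form in $R$. Put $\xi=(\ln n)^{-2/3}$ and $\delta_2=\lambda^3(\ln n)^{-1/3}$. Only $O(\delta_2n)$ points have degree above $\xi n$ in $R$. Since the fresh pairs are distinct, each point lies in $\hat g$ for at most $n$ members $g\in D$. So the number $b''$ of members of $D$ that contain a point of high degree is $O(\delta_2N)$. These members can be chosen in at most $n^{4b''}/b''!=h^{2b''}e^{o(N)}$ ways, as $\delta_2\lambda\to0$. At most $|R|\xi^2n^2=O(\delta_2h^2N)$ four-cycles avoid the points of high degree. So the other $b'=b-b''$ members can be chosen in at most
\[
\frac{O(\delta_2h^2N)^{b'}}{b'!}\le h^{2b'}\lambda^{-b'}e^{O(\lambda\delta_2N)}
\]
ways. Since $\lambda^{b''}=e^{o(N)}$, this proves (\ref{doubles}).

\paragraph{Step 5: the precise count.}
Put $m=\Phi-2b-a-|S|$. By Lemma \ref{psi} and (\ref{budget}), $m\ge0$. By (\ref{ab}), $m$ and $|S|$ are both $O(\delta_1N)$. Fix the header and the numbers $a$, $b$ and $|S|$, which takes $e^{o(N)}$ choices. Fix $0<\eps<1$, use the notation of Lemma \ref{skeleton}, and write $v=yh$. Then $n^{|S|}=e^{yn^d/d!}\ge e^{yN}$. We count the regular classes in which at least $j$ members of $A$ have their base outside $W^*$.

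The set $S$ lies in a known set of size at most $n^dL^{3d}$. It can therefore be chosen in at most $L^{3d|S|}(en^d/|S|)^{|S|}=n^{o(|S|)}e^{o(N)}$ ways.

The set $A$ is determined by the candidates $(g-T_g,T_g)$, $g\in A$, whose second entries are distinct. Let $p_T$ be the total weight of the candidates with second entry $T$. By Maclaurin's inequality and Lemma \ref{skeleton}, the number of choices of $A$ is at most
\[
\Lambda^{-j}\sum_{|\mathcal T|=a}\ \prod_{T\in\mathcal T}p_T\le\Lambda^{-j}\binom Na\bigl((1+o(1))yh\bigr)^a ,
\]
where $\mathcal T$ ranges over families of $d$-sets.

Apply Lemma \ref{extend} to $X=C\cup S\cup A$, using (\ref{budget}). Since $\lambda^2\delta_1^{1-1/d}\to0$, the class $G'$ can be chosen in at most $n^me^{o(N)}$ ways. By (\ref{ab}) this is $n^{-|S|}h^{N-a-2b}e^{o(N)}$.

Finally, $G$ is determined by $G'$, $D$ and $G\cap S$, and the last of these has $2^{|S|}=e^{o(N)}$ possibilities. Multiplying these bounds and (\ref{doubles}), we obtain at most
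\begin{equation}\label{final}
h^N\,\Lambda^{-j}\lambda^{-b}\binom Na\,y^a\,e^{-(1-o(1))yN+o(N)}
\end{equation}
classes. We always have $y^ae^{-yN/2}\le1$ and $\binom Na\le2^N$. So the terms with $b\ge3N/\ln\lambda$ contribute at most $h^Ne^{-2N}$ in total. In the other terms $a=(1-o(1))N$, and (\ref{final}) becomes
\[
(h/e)^N\Lambda^{-j}\exp\Bigl(N\bigl(1+(1-o(1))\ln y-(1-o(1))y+o(1)\bigr)\Bigr).
\]
The function $1+\ln y-y$ has maximum $0$, attained only at $y=1$. Taking $j=0$ gives $|\mV|\le(h/e)^Ne^{o(N)}$. With (\ref{lower}), this proves Theorem \ref{count}.

The same bound shows that the classes with $y\ge1+\eps$, or with at least $\eps N$ members of $A$ whose base is outside $W^*$, form a fraction $e^{-\Omega(N)}$ of $\mV$. For the remaining classes Lemma \ref{skeleton} gives $|W^*|\le(1+o(1))h(1+\eps)/(1-\eps)$, and at least $(1-\eps-o(1))N$ members of $A$ have their base in $W^*$. Rescaling $\eps$ proves Theorem \ref{structure}. \hfill$\blacksquare$

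\subsubsection{Proof of Theorem \ref{density}}

For the upper bound, take a line $x\mapsto\alpha x+\beta$ that supports $\varphi$ at $\rho$. Then $\alpha,\beta\ge0$, and $j\le\alpha+\beta t_j$ for all $j\ge1$. By Lemma \ref{fresh}(c), every admissible function satisfies $\tau\le s'+\alpha+\beta s$. By Lemma \ref{psi}, every list of a class of size $k$ therefore has
\[
\sum\tau\le\alpha k+\beta\Phi+O(N/\ln^3n)=(\varphi(\rho)+o(1))N .
\]
Apply Lemma \ref{extend} with $X=C$ and $m=\Phi$, and sum over the frames. This gives at most $n^{(\varphi(\rho)+o(1))N}$ classes.

For the lower bound we use families in which certain $d$-sets lie in only one member, as in the work of Frankl and Pach \cite{FP}. Fix $\rho<\rho'<1$ and write
\[
(\rho',\varphi(\rho'))=\sum_{j\in J}\mu_j\Bigl(\frac1{t_j},\frac j{t_j}\Bigr),
\]
where $|J|\le2$, $\mu_j>0$ and $\sum\mu_j\le1$. Choose integers $m_j=(\rho/\rho')\mu_jN/t_j+O(1)$ with sum $k$, and fix $\sigma$ with $\rho/\rho'<\sigma<1$. Independently give each $d$-subset of $[n]$ colour $j\in J$ with probability $\sigma\mu_j$, and leave it uncoloured otherwise. A \emph{$j$-block} is a $(d+j)$-set whose coloured $d$-subsets all have colour $j$ and form a copy of a fixed family attaining $t_j$.

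With probability $1-o(1)$ there are $(\sigma\mu_j+o(1))N$ sets of colour $j$, and each lies in $(c_j+o(1))n^j$ of the $j$-blocks, where $c_j>0$ is a constant. The second statement follows from the bounded differences inequality. Indeed, recolouring $T'\ne T$ changes the number of $j$-blocks through $T$ by $O(n^{j-|T'\setminus T|})$, and the squares of these changes sum to $O(n^{2j-1})$. Fix such a colouring.

Regard the $j$-blocks as the edges of a $t_j$-uniform hypergraph on the sets of colour $j$. Its codegrees are $O(n^{j-1})$. We count its matchings by the usual sparsification argument. Keep each edge independently with probability $p_j=n^{-j}\ln^2n$. By Chernoff's bound, with probability $1-o(1)$ all degrees become $(c_j+o(1))\ln^2n$ and all codegrees are at most $\ln n$. By (F5) the kept edges then contain a matching of size $m_j$. A given matching of this size is kept with probability $p_j^{m_j}$. So the original hypergraph has at least $\frac12p_j^{-m_j}$ such matchings.

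Choose one such matching for each $j\in J$. The blocks in them form a class of size $k$, and different choices give different classes. Suppose that a $(d+1)$-set $E$ is shattered. Then $E$ lies in a chosen block, so it contains a coloured $d$-set $T$. No other chosen block contains $T$, so $T$ is not a trace on $E$, a contradiction. Hence these classes belong to $\mV$. Their number is at least
\[
\prod_{j\in J}\tfrac12p_j^{-m_j}=n^{((\rho/\rho')\varphi(\rho')-o(1))N}.
\]
Letting $\rho'$ decrease to $\rho$ completes the count. The formula for $\omega_{x_\mV}$ follows from Theorem \ref{count}. \hfill$\blacksquare$

\end{document}
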